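\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{shuffle}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hC}{\widehat{\mathcal C}^\pi}
\newcommand{\hX}{\widehat{X}}
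\newcommand{\hv}{\widehat{v}}
\newcommand{\hbbX}{\widehat{\mathbb{X}}}
\newcommand{\hbbW}{\widehat{\mathbb{W}}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\dist}{dist}

\title[Optimal truncation levels for discrete-time signatures]{Optimal truncation levels and exact criteria for global universality of discrete-time signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We determine which functionals of a piecewise linear path are linear in its time-extended signature, and at which truncation level. On any partition with $n\ge 2$ intervals, every polynomial of degree $m$ in the increments is represented at level $m+n-1$, and every non-anticipative spline of degree $m$ at level $m+n-2$. Both levels are optimal. This sharpens the $L^p$-universal approximation theorem of Ceylan and Pr\"omel to two-sided error bounds at each level $N\ge n$, and replaces its exponential moment assumption by necessary and sufficient conditions. For functionals of Gaussian observations with Malliavin smoothness $s$ we obtain the error bound $(N-n+2)^{-s/2}$, which is the exact worst-case error for non-degenerate scalar processes and $N\ge 3n$. For stochastic differential equations with Lipschitz coefficients, level $2n$ attains the optimal strong order $1/2$.
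\end{abstract}

\maketitle

\section{Introduction}

Payoffs, controls and forecasts are often functions of a whole trajectory. The signature method replaces such a function by a linear combination of finitely many iterated integrals of the trajectory. These integrals go back to Chen \cite{Chen} and are the basic objects of rough path theory \cite{Lyons}. Their linear span is an algebra, so on compact sets of time-extended paths the method is justified by the Stone--Weierstra\ss{} theorem, see \cite{LLN}.

Stochastic models call for approximation without compactness. Density in weighted spaces was proved by Cuchiero, Schmocker and Teichmann \cite{CST}, and sharp growth conditions on the weight are given in \cite[Theorem~19.5]{Zhao}. Density in $L^p$ was proved in \cite{CP25} under an exponential moment condition, and in \cite{CFLLOT} when the expected signature has infinite radius of convergence. In practice a path is observed along a partition $\pi$ with $n$ intervals and then interpolated linearly. For this setting, Ceylan and Pr\"omel \cite[Theorem~3.4]{CP26} showed that linear functionals of the signature are dense in $L^p(\nu)$, both on the space of paths and on the space of stopped paths, if a H\"older norm has an exponential moment under $\nu$.

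That theorem leaves two questions open. First, it does not say where the signature may be truncated. An elementary argument gives a crude answer: the $n$ increments are linear functions of the integrals $\int_0^Ts^j\dd X_s$, $0\le j<n$, so the shuffle identity represents a polynomial of degree $m$ in the increments at level $mn$. Since the number of coordinates is exponential in the level, it matters whether this product is needed. Second, the theorem does not say for which measures universality actually holds.

In this paper we answer both questions. Let $\cL^N$ and $\cL^N_\Lambda$ be the spaces of linear functionals of level at most $N$ on paths and on stopped paths. For every partition, every dimension and every $N\ge n\ge2$ we prove
\begin{equation}\label{eq:inclusions}
  \cP_{N-n+1}\subseteq\cL^N\subseteq\cP_N
  \qquad\text{and}\qquad
  \cS_{N-n+2}\subseteq\cL^N_\Lambda\subseteq\cS_N,
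\end{equation}
and we show that the indices on the left cannot be increased (Propositions~\ref{prop:grid} and~\ref{prop:spline}). Here $\cP_m$ consists of the polynomials of degree at most $m$ in the increments. The space $\cS_m$ consists of the piecewise polynomial non-anticipative functionals of degree at most $m$ which have a breakpoint only where the path has one. Thus the degree and the number of observations contribute additively to the level. Our main result, Theorem~\ref{thm:main}, gives the resulting two-sided bounds for the best $L^p$-approximation and characterizes the measures for which universality holds. Its only assumption is that the signature coordinates belong to $L^p$.

Let us relate this to earlier quantitative and algebraic work. Rates in the truncation level for path regression are studied in \cite{HSSWZ}. The authors of \cite{ABPR} bound the truncation and discretization errors of a given Brownian signature expansion whose coefficients satisfy a growth condition. Our bounds concern the best approximation of an arbitrary functional on a given partition, for an arbitrary law. The linear relations caused by the time component are analysed in \cite{DT,BJA}. In particular, \cite{BJA} proves linear independence of suitable coordinates for a fixed level and a sufficiently fine grid, which is the regime opposite to ours. Closest to our method is the work of Lotter and Prei\ss{} \cite{LP25,LP26} on signature polynomials and on the linear span of signatures of paths with a given number of freely varying segments. We use a cancellation known from that setting: a concatenation of several antisymmetric tensors vanishes on paths with too few segments, see \cite[Example~4.6]{LP25}. Our contribution is to combine it with interpolation in the positions of the corners. Prescribing one more corner costs one time letter but lowers the degree of the interpolation problem by one, and this balance produces \eqref{eq:inclusions}.

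For Gaussian processes the bounds become explicit and do not involve the covariance or the dimension. We compute the worst-case error exactly in two regimes. For Brownian motion on a uniform grid, the level needed for accuracy $\epsilon$ on the unit ball of smoothness $s$ is of exact order $n+\epsilon^{-2/s}$. Finally, we approximate random ordinary differential equations uniformly in time, and stochastic differential equations at the optimal strong order with a level linear in $n$.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:global} contains the proofs of \eqref{eq:inclusions} and of the main theorem. Gaussian processes are treated in Section~\ref{sec:Gauss} and differential equations in Section~\ref{sec:DE}.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{CP26}. Background on signatures can be found in \cite{FV}.

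\subsection{Words and signatures}

Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, where the letter $0$ stands for time. Components of vectors carry upper indices. For a word $I=i_1\cdots i_m$ in the letters $0,\dots,d$ and $z\in\R^{d+1}$ we put
\begin{equation*}
  |I|:=m,\qquad e_I:=e_{i_1}\otimes\cdots\otimes e_{i_m},\qquad z^I:=z^{i_1}\cdots z^{i_m}.
\end{equation*}
The letters $1,\dots,d$, and the words formed from them, are called \emph{spatial}. For $v\in\R^d$ and spatial $I$ we define $v^I$ in the same way, and we set $\hv:=(1,v)\in\R^{d+1}$. The word $I0^j$ is $I$ followed by $j$ zeros. We write $[e_a,e_b]:=e_a\otimes e_b-e_b\otimes e_a$ and $\exp(z):=\sum_{j\ge0}z^{\otimes j}/j!$.

A \emph{linear functional of level at most $N$} is a tensor $\bl=\sum_{|I|\le N}\ell_Ie_I$ with $\ell_I\in\R$. It acts on tensor series by $\bl(\mathbf a):=\sum_I\ell_I\langle e_I,\mathbf a\rangle$. For a Lipschitz path $X\colon[0,T]\to\R^d$, the signature $\hbbX_t$ of $\hX_s:=(s,X_s)$ on $[0,t]$ has the coordinates
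\begin{equation*}
  \langle e_I,\hbbX_t\rangle:=\int_{0<s_1<\dots<s_m<t}\dd\hX^{i_1}_{s_1}\cdots\dd\hX^{i_m}_{s_m},\qquad\langle e_\emptyset,\hbbX_t\rangle:=1.
\end{equation*}
They satisfy the shuffle identity $\langle e_I,\hbbX_t\rangle\langle e_J,\hbbX_t\rangle=\langle e_I\shuffle e_J,\hbbX_t\rangle$, where $e_I\shuffle e_J$ is the sum over all interlacings of $I$ and $J$.

\subsection{Piecewise linear paths, polynomials and splines}

Fix $\pi=\{0=t_0<\dots<t_n=T\}$ and put $\Delta_k:=t_k-t_{k-1}$ and $|\pi|:=\max_k\Delta_k$. Let $\hC$ be the set of all $\hX$ such that $X$ is affine on each $[t_{k-1},t_k]$ and $X_0=0$; any other fixed initial value would do. The increments $x_k:=X_{t_k}-X_{t_{k-1}}$ identify $\hC$ with $\R^{nd}$. If $X$ is affine on $[s,t]$, Chen's identity gives $\hbbX_t=\hbbX_s\otimes\exp(\hX_t-\hX_s)$. In particular, for $t\in[t_{k-1},t_k]$,
\begin{equation}\label{eq:chen}
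  \hbbX_t=\exp(\Delta_1,x_1)\otimes\cdots\otimes\exp(\Delta_{k-1},x_{k-1})\otimes\exp(\hX_t-\hX_{t_{k-1}}).
\end{equation}

The space $\Lambda^\pi_T$ of \emph{stopped paths} consists of the restrictions $\hX_{[0,t]}$ with $\hX\in\hC$ and $t\in[0,T]$. We identify it with a Borel subset of $[0,T]\times\R^{nd}$ through the coordinates
\begin{equation*}
  (t,x(t)),\qquad x_k(t):=X_{t\wedge t_k}-X_{t\wedge t_{k-1}},\quad k=1,\dots,n.
\end{equation*}
This gives the same Borel sets as the metric used in \cite{CP26}. Borel functions on $\Lambda^\pi_T$ are called \emph{non-anticipative functionals}. We say that $\hX_{[0,t]}$ has \emph{$r$ pieces} if the slope of $X$ changes exactly $r-1$ times in $(0,t)$. Then $1\le r\le n$, and $\hbbX_t$ is a product of $r$ exponentials.

Let $\cL^N$ be the space of maps $\hX\mapsto\bl(\hbbX_T)$ on $\hC$, and $\cL^N_\Lambda$ the space of maps $\hX_{[0,t]}\mapsto\bl(\hbbX_t)$ on $\Lambda^\pi_T$, where $\bl$ has level at most $N$. We often denote these maps by $\bl$ as well. The unions $\cL$ and $\cL_\Lambda$ over all $N$ are algebras, and $\cL_\Lambda$ contains the running time $t=\langle e_0,\hbbX_t\rangle$. Let $\cP_m$ be the space of polynomials on $\R^{nd}$ of degree at most $m$, and let $\cP:=\bigcup_m\cP_m$. Degree always means total degree.

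\begin{definition}
  The space $\cS_m$ of \emph{non-anticipative splines} of degree at most $m$ consists of all $g\colon\Lambda^\pi_T\to\R$ with the following properties.
  \begin{enumerate}
    \item[(S1)] For each $k=1,\dots,n$ there is a polynomial $G_k$ on $(\R^d)^{k-1}\times\R^{d+1}$ of degree at most $m$ such that
    \begin{equation*}
      g(\hX_{[0,t]})=G_k(x_1,\dots,x_{k-1},\hX_t-\hX_{t_{k-1}}),\qquad\hX\in\hC,\ t\in[t_{k-1},t_k].
    \end{equation*}
    \item[(S2)] Whenever $X$ is affine on $[t_j,t_k]$, the map $t\mapsto g(\hX_{[0,t]})$ is a polynomial on $[t_j,t_k]$.
  \end{enumerate}
\end{definition}

Chen's identity immediately gives
\begin{equation}\label{eq:easy}
  \cL^N\subseteq\cP_N\qquad\text{and}\qquad\cL^N_\Lambda\subseteq\cS_N.
\end{equation}

\section{Global universal approximation at a given level}\label{sec:global}

We first reverse the inclusions \eqref{eq:easy} with the optimal loss of degree, and then turn to $L^p$-approximation.

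\subsection{Exact representation of polynomials and splines}

We need three lemmas. The first is a form of classical Newton interpolation on a triangular grid. For $1\le r\le q\le n$, let $K(r,q)$ be the set of integer tuples $\bk=(k_1,\dots,k_r)$ with $1\le k_1<\dots<k_r\le q$. We put $k_0:=0$ and
\begin{equation*}
  h(\bk):=(t_{k_1}-t_{k_0},\dots,t_{k_r}-t_{k_{r-1}})\in(0,\infty)^r.
\end{equation*}
For $\rho\in\N_0^r$ we write $h^\rho:=\prod_i(h_i)^{\rho_i}$ and $|\rho|:=\sum_i\rho_i$.

\begin{lemma}\label{lem:newton}
  For every $L\in\N_0^r$, the functions $\bk\mapsto h(\bk)^{L+\rho}$ with $|\rho|\le q-r$ span the space of all real functions on $K(r,q)$.
\end{lemma}

\begin{proof}
  Since $h(\bk)^L\neq0$, we may assume $L=0$. For $\bk,\bk'\in K(r,q)$ set
  \begin{equation*}
    R_\bk(\bk'):=\prod_{i=1}^r\ \prod_{k_{i-1}<j<k_i}(t_{k'_i}-t_j).
  \end{equation*}
  As $t_{k'_i}=h_1(\bk')+\dots+h_i(\bk')$, this is a polynomial in $h(\bk')$ of degree $k_r-r\le q-r$. Clearly $R_\bk(\bk)\ne0$. If $R_\bk(\bk')\neq0$, then $k'_i\ge k_i$ for all $i$. Indeed, by induction $k'_i>k'_{i-1}\ge k_{i-1}$, and $k'_i$ does not lie strictly between $k_{i-1}$ and $k_i$. The matrix $(R_\bk(\bk'))$ is therefore triangular in the lexicographic order with non-zero diagonal, hence invertible.
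\end{proof}

The second lemma is the cancellation mentioned in the introduction, together with the first term that survives it.

\begin{lemma}\label{lem:bracket}
  Let $J_1,\dots,J_r$ be possibly empty words, let $a_i,b_i$ be letters, and let
  \begin{equation*}
    \bl=e_{J_1}\otimes[e_{a_1},e_{b_1}]\otimes e_{J_2}\otimes\cdots\otimes[e_{a_{r-1}},e_{b_{r-1}}]\otimes e_{J_r}.
  \end{equation*}
  For $z_1,\dots,z_k\in\R^{d+1}$, the value $\bl(\exp(z_1)\otimes\cdots\otimes\exp(z_k))$ is zero if $k<r$. If $k=r$, it equals
  \begin{equation*}
    C\prod_{i=1}^rz_i^{J_i}\prod_{i=1}^{r-1}\bigl(z_i^{a_i}z_{i+1}^{b_i}-z_i^{b_i}z_{i+1}^{a_i}\bigr),
  \end{equation*}
  where $C>0$ depends only on $|J_1|,\dots,|J_r|$.
\end{lemma}

\begin{proof}
  All words in $\bl$ have the same length $q$, and the value in question is
  \begin{equation}\label{eq:blocks}
    \sum_{q_1+\dots+q_k=q}\frac{\bl(z_1^{\otimes q_1}\otimes\cdots\otimes z_k^{\otimes q_k})}{q_1!\cdots q_k!}.
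  \end{equation}
  Each summand cuts the $q$ positions into $k$ consecutive, possibly empty, blocks. Since $\langle[e_a,e_b],z\otimes z\rangle=0$, a summand vanishes unless each of the $r-1$ brackets has its two positions in different blocks. There are only $k-1$ cuts, so this is impossible for $k<r$. For $k=r$ it determines all cuts, and the remaining summand is the stated product.
\end{proof}

The third lemma is needed only between observation times.

\begin{lemma}\label{lem:ideal}
  Let $Q(v,z)$ be a polynomial on $\R^d\times\R^{d+1}$ of degree at most $M$ such that $Q(v,h\hv)=0$ for all $v\in\R^d$ and $h\in\R$. Then $Q$ is a linear combination of the polynomials
  \begin{equation*}
    v^Iz^J(\hv^az^b-\hv^bz^a),\qquad I\text{ spatial},\quad|I|+|J|\le M-2,\quad a,b\in\{0,\dots,d\}.
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $V$ be the span of these polynomials. The substitution $z=h\hv$ maps every monomial to a monomial $h^qv^I$, which we call its image. The coefficients in $Q$ of the monomials with a given image sum to zero. It therefore suffices to show that two monomials of degree at most $M$ with the same image are congruent modulo $V$.

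  Modulo $V$, and for spatial letters $c,c'$, we may replace a factor $v^cz^0$ of such a monomial by $z^c$, and a factor $v^cz^{c'}$ by $v^{c'}z^c$. Neither rule changes the image or raises the degree. By the first rule we may assume that each of the two monomials is free of $v$ or free of $z^0$. Let $h^qv^I$ be their image. If $|I|\le q$, both are free of $v$ and equal $(z^0)^{q-|I|}z^I$. If $|I|>q$, both are free of $z^0$ and arise from $v^I$ by changing $q$ factors $v^c$ into $z^c$. Repeated use of the second rule then transforms one into the other.
\end{proof}

We now represent polynomials. One functional can serve all observation times at once, at no additional cost in the level.

\begin{proposition}[Representation at the observation times]\label{prop:grid}
  Let $m,n\ge1$. For $k=0,\dots,n$, let $P_k$ be a polynomial of degree at most $m$ in $x_1,\dots,x_k$, so that $P_0$ is a constant. Then there is a linear functional $\bl$ of level at most $m+n-1$ such that
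  \begin{equation*}
    \bl(\hbbX_{t_k})=P_k(x_1,\dots,x_k)\qquad\text{for all }\hX\in\hC\text{ and }k=0,\dots,n.
  \end{equation*}
  In particular, $\cP_m\subseteq\cL^{m+n-1}$ and $\cL=\cP$. On the other hand, $(x_n^1)^m\notin\cL^{m+n-2}$.
\end{proposition}

\begin{proof}
  Consider first only paths stopped at one of the times $t_1,\dots,t_n$. Let $\cA_m$ be the space of functions on these paths which are given at each $t_k$ by a polynomial of degree at most $m$ in $x_1,\dots,x_k$. Call $\bl$ \emph{admissible} if each of its words has at most $m$ spatial letters and at most $n-1$ zeros. By \eqref{eq:chen}, admissible functionals belong to $\cA_m$.

  \textit{Step~1}: Let $1\le r\le n$, and let $g\in\cA_m$ vanish on all paths with fewer than $r$ pieces. We construct an admissible $\bl$ such that $g-\bl$ vanishes on all paths with at most $r$ pieces.

  For $\bk\in K(r,n)$ and $v_1,\dots,v_r\in\R^d$, consider the path with slope $v_i$ on $[t_{k_{i-1}},t_{k_i}]$, stopped at $t_{k_r}$. Every path with $r$ pieces is of this form. The value $g_\bk(v_1,\dots,v_r)$ of $g$ on this path is a polynomial of degree at most $m$, and it vanishes whenever one of the differences $w_i:=v_{i+1}-v_i$ is zero. In the variables $v_1,w_1,\dots,w_{r-1}$, each of its monomials therefore contains a component of every $w_i$. Keep one such factor for each $i$, and expand the other factors in $v_1,\dots,v_r$. This gives $g_\bk=\sum_\Pi\gamma_\Pi(\bk)\Pi$ with $\gamma_\Pi(\bk)\in\R$, where $\Pi$ runs through the finitely many expressions
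  \begin{equation*}
    \Pi=\prod_{i=1}^rv_i^{I_i}\prod_{i=1}^{r-1}(v_{i+1}^{c_i}-v_i^{c_i}),\qquad\sum_{i=1}^r|I_i|+r-1\le m,
  \end{equation*}
  with spatial words $I_i$ and spatial letters $c_i$. For $\rho\in\N_0^r$ with $|\rho|\le n-r$, define
  \begin{equation*}
    \bl_{\Pi,\rho}:=e_{I_10^{\rho_1}}\otimes[e_0,e_{c_1}]\otimes e_{I_20^{\rho_2}}\otimes\cdots\otimes[e_0,e_{c_{r-1}}]\otimes e_{I_r0^{\rho_r}}.
  \end{equation*}
  Its words have at most $m$ spatial letters and $r-1+|\rho|\le n-1$ zeros, so it is admissible. By Lemma~\ref{lem:bracket} it vanishes on paths with fewer than $r$ pieces. The same lemma with $z_i=h_i(\bk)\hv_i$ shows that its value on the path above is
  \begin{equation}\label{eq:value}
    C_{\Pi,\rho}\,h(\bk)^{L(\Pi)+\rho}\,\Pi,
  \end{equation}
  where $C_{\Pi,\rho}>0$ does not depend on $\bk$, and the multi-index $L(\Pi)$ depends on neither $\bk$ nor $\rho$. By Lemma~\ref{lem:newton} there are real numbers $\lambda_{\Pi,\rho}$ with
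  \begin{equation*}
    \sum_{|\rho|\le n-r}\lambda_{\Pi,\rho}\,C_{\Pi,\rho}\,h(\bk)^{L(\Pi)+\rho}=\gamma_\Pi(\bk)\qquad\text{for all }\bk\in K(r,n).
  \end{equation*}
  Then $\bl:=\sum_{\Pi,\rho}\lambda_{\Pi,\rho}\bl_{\Pi,\rho}$ has the required property.

  \textit{Step~2}: Start with the element of $\cA_m$ given by $P_1,\dots,P_n$, and apply Step~1 to the successive remainders for $r=1,\dots,n$. For $r=1$ the hypothesis is void. The sum of the $n$ functionals obtained is admissible and equals $P_k$ at $t_k$ for $k\ge1$. To match $P_0$, add a multiple of $\prod_{k=1}^n(t-t_k)$, which is a functional of level $n\le m+n-1$.

  \textit{Step~3}: Suppose that $\bl$ has level at most $N$ and $\bl(\hbbX_T)=(x_n^1)^m$ on $\hC$. Let $Q(b)$ be the coefficient of $u^m$ in the polynomial
  \begin{equation*}
    (b,u)\mapsto\bl\bigl(\exp(be_0+bue_1)\otimes\exp((T-b)e_0)\bigr).
  \end{equation*}
  Then $\deg Q\le N$ and $b^m$ divides $Q$. For $b\in\pi$, the argument of $\bl$ is the signature of the element of $\hC$ with $X_t=(u(t\wedge b),0,\dots,0)$. Hence $Q(t_1)=\dots=Q(t_{n-1})=0$ and $Q(t_n)=(\Delta_n)^m\ne0$. Counting zeros gives $N\ge m+n-1$.
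\end{proof}

If the identity is to hold for all $t\in[0,T]$, then (S2) is an additional constraint. The next result shows that it is the only one.

\begin{proposition}[Representation at all times]\label{prop:spline}
  Let $m,n\ge2$. Then $\cS_m\subseteq\cL_\Lambda^{m+n-2}$, but $\cS_m\not\subseteq\cL_\Lambda^{m+n-3}$. In particular, $\cL_\Lambda=\bigcup_m\cS_m$.
\end{proposition}

\begin{proof}
  We again use induction on the number of pieces. Let $g\in\cS_m$.

  \textit{Step~1}: By (S1) and (S2), $g(\hX_{[0,t]})=G_1(\hX_t)$ on all stopped paths with one piece. On these paths $\langle e_I,\hbbX_t\rangle=\hX_t^I/|I|!$. After subtracting an element of $\cL^m_\Lambda\subseteq\cS_m$, we may thus assume that $g$ vanishes on them.

  It remains to prove the following for $2\le r\le n$: if $g\in\cS_m$ vanishes on all stopped paths with fewer than $r$ pieces, then some $\bl\in\cL_\Lambda^{m+n-2}\cap\cS_m$ agrees with $g$ on all stopped paths with at most $r$ pieces.

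  \textit{Step~2}: For $\bk\in K(r-1,n-1)$, consider the path which has slope $v_i$ on $[t_{k_{i-1}},t_{k_i}]$ for $i\le r-1$, is affine after $t_{k_{r-1}}$, and is stopped at some $t>t_{k_{r-1}}$. Every stopped path with $r$ pieces is of this form. Put $z:=\hX_t-\hX_{t_{k_{r-1}}}$. Substituting the increments of this path in $G_{k_{r-1}+1}$ gives a polynomial $g_\bk(v_1,\dots,v_{r-1},z)$ of degree at most $m$. It equals the value of $g$ for $t\le t_{k_{r-1}+1}$ by (S1), and then for all $t\le T$ by (S2).

  By hypothesis, $g_\bk$ vanishes if $w_i:=v_{i+1}-v_i=0$ for some $i\le r-2$, and also if $z=z^0\hv_{r-1}$. This holds for $0<z^0<T-t_{k_{r-1}}$, and hence for all real $z^0$. Change variables and write $g_\bk=\sum_\omega\omega\,Q_\omega(v_{r-1},z)$ with distinct monomials $\omega$ in $w_1,\dots,w_{r-2}$. Every $\omega$ that occurs contains a component of each $w_i$, and $Q_\omega$ satisfies the hypothesis of Lemma~\ref{lem:ideal} with $M=m-\deg\omega$. Consequently, $g_\bk=\sum_\Pi\gamma_\Pi(\bk)\Pi$, where now
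  \begin{equation*}
    \Pi=z^J\bigl(\hv_{r-1}^az^b-\hv_{r-1}^bz^a\bigr)\prod_{i=1}^{r-1}v_i^{I_i}\prod_{i=1}^{r-2}(v_{i+1}^{c_i}-v_i^{c_i}),\qquad|J|+\sum_{i=1}^{r-1}|I_i|+r\le m,
  \end{equation*}
  with spatial $I_i$ and $c_i$. For $\rho\in\N_0^{r-1}$ with $|\rho|\le n-r$, define
  \begin{equation*}
    \bl_{\Pi,\rho}:=e_{I_10^{\rho_1}}\otimes[e_0,e_{c_1}]\otimes\cdots\otimes[e_0,e_{c_{r-2}}]\otimes e_{I_{r-1}0^{\rho_{r-1}}}\otimes[e_a,e_b]\otimes e_J.
  \end{equation*}
  For $r=2$ this means $e_{I_10^{\rho_1}}\otimes[e_a,e_b]\otimes e_J$. By Lemma~\ref{lem:bracket}, this functional vanishes on stopped paths with fewer than $r$ pieces, and its value on the path above has the form \eqref{eq:value}. Since $(n-1)-(r-1)=n-r$, Lemma~\ref{lem:newton} for $K(r-1,n-1)$ provides, as before, a linear combination $\bl$ of the $\bl_{\Pi,\rho}$ which agrees with $g$ on all stopped paths with at most $r$ pieces.

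  \textit{Step~3}: We check that $\bl_{\Pi,\rho}\in\cL_\Lambda^{m+n-2}\cap\cS_m$. Its words have length
  \begin{equation*}
    q=|J|+\sum_i|I_i|+2(r-1)+|\rho|\le m+(r-2+|\rho|)\le m+n-2.
  \end{equation*}
  Property (S2) holds for every linear functional. For (S1), insert \eqref{eq:chen} and expand as in \eqref{eq:blocks}. In a non-zero summand the last bracket $[e_a,e_b]$ is cut. All positions to the left of this bracket are therefore paired with completed increments $(\Delta_j,x_j)$, $j<k$. In each word, $r-2+|\rho|$ of these positions carry the letter $0$ and contribute a constant factor $\Delta_j$. So the degree is at most $q-(r-2+|\rho|)\le m$. This completes the proof of the inclusion.

  \textit{Step~4}: For the optimality, consider
  \begin{equation*}
    g(\hX_{[0,t]}):=(t-t_{n-1})_+^{m-1}\Bigl(\frac{x_n^1}{\Delta_n}-\frac{x_{n-1}^1}{\Delta_{n-1}}\Bigr).
  \end{equation*}
  It satisfies (S1) with $G_k=0$ for $k<n$ and $G_n=(z^0)^{m-2}(z^1-z^0x_{n-1}^1/\Delta_{n-1})$, where $z$ is the last argument. It satisfies (S2) because it vanishes unless the slope changes at $t_{n-1}$. Suppose that $g=\bl$ with $\bl$ of level at most $N$, and put
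  \begin{equation*}
    F(b,h):=\bl\bigl(\exp(be_0)\otimes\exp(he_0+he_1)\bigr).
  \end{equation*}
  This is a polynomial of degree at most $N$. The paths $X_t=((t-t_j)_+,0,\dots,0)$ show that $F(t_j,h)=0$ for $0\le j\le n-2$ and that $F(t_{n-1},h)=h^{m-1}$. The coefficient of $h^{m-1}$ in $F$ is thus a non-zero polynomial in $b$ with $n-1$ zeros. Hence $N\ge(m-1)+(n-1)$.
\end{proof}

\subsection{Best approximation of \texorpdfstring{$L^p$}{Lp}-functionals}

From now on $n\ge2$ and $1\le p<\infty$. We write $\dist_\nu(f,V):=\inf_{g\in V}\|f-g\|_{L^p(\nu)}$. For a finite Borel measure $\nu$ on $\Lambda^\pi_T$, let
\begin{equation*}
  \nu(\mathrm dt,\mathrm dx)=\tau(\mathrm dt)\,\nu_t(\mathrm dx)
\end{equation*}
be its disintegration with respect to time, where the $\nu_t$ are probability measures on $\R^{nd}$. For a probability measure $\mu$ on $\hC$, let $\overline\mu$ be the image of $\mathrm dt\otimes\mu$ under $(t,\hX)\mapsto\hX_{[0,t]}$.

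\begin{theorem}[Sharp $L^p$-approximation]\label{thm:main}
  Let $N\ge n$.
  \begin{enumerate}
    \item[(i)] Let $\nu$ be a finite Borel measure on $\hC$ with $\cL\subseteq L^p(\nu)$. For every $f\in L^p(\nu)$,
    \begin{equation}\label{eq:main1}
      \dist_\nu(f,\cP_N)\le\dist_\nu(f,\cL^N)\le\dist_\nu(f,\cP_{N-n+1}).
    \end{equation}
    The space $\cL$ is dense in $L^p(\nu)$ if and only if $\cP$ is.
    \item[(ii)] Let $\nu$ be a finite Borel measure on $\Lambda^\pi_T$ with $\cL_\Lambda\subseteq L^p(\nu)$. For every $f\in L^p(\nu)$,
    \begin{equation}\label{eq:main2}
      \dist_\nu(f,\cS_N)\le\dist_\nu(f,\cL_\Lambda^N)\le\dist_\nu(f,\cS_{N-n+2})
    \end{equation}
    and
    \begin{equation}\label{eq:fibre}
      \dist_\nu(f,\cL_\Lambda)^p=\int_{[0,T]}\dist_{\nu_t}(f(t,\cdot),\cP)^p\,\tau(\mathrm dt).
    \end{equation}
    The space $\cL_\Lambda$ is dense in $L^p(\nu)$ if and only if $\cP$ is dense in $L^p(\nu_t)$ for $\tau$-almost every $t$.
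    \item[(iii)] Let $\mu$ be any probability measure on $\hC$ with a Lebesgue density and finite moments of all orders. If the degree on the right-hand side is increased by one, then \eqref{eq:main1} with $\nu=\mu$ fails for some $f$, and so does \eqref{eq:main2} with $\nu=\overline\mu$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Propositions~\ref{prop:grid} and~\ref{prop:spline}, together with \eqref{eq:easy}, give \eqref{eq:inclusions}. This proves (i) and \eqref{eq:main2}. For the rest of (ii) we localize in the bounded variable $t$, an idea familiar from weighted approximation theory, see \cite{Nachbin}.

  \textit{Step~1}: Let $t\in(t_{k-1},t_k]$. Proposition~\ref{prop:grid}, applied to the partition $\{t_0,\dots,t_{k-1},t\}$ of $[0,t]$, shows that the restrictions of $\cL_\Lambda$ to the paths stopped at $t$ are exactly the polynomials in $x(t)$. For $t=0$ this is trivial. Let $g_1=0,g_2,\dots$ enumerate the functionals with rational coefficients, and put
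  \begin{equation*}
    u_i(t):=\int|f(t,x)-g_i(t,x)|^p\,\nu_t(\mathrm dx).
  \end{equation*}
  Each $u_i$ is $\tau$-integrable. For $\tau$-almost every $t$, the function $f(t,\cdot)$ and all signature coordinates lie in $L^p(\nu_t)$, so $u(t):=\inf_iu_i(t)$ equals the integrand in \eqref{eq:fibre}. This shows that the integrand is measurable and that ``$\ge$'' holds in \eqref{eq:fibre}.

  \textit{Step~2}: Let $g\in\cL_\Lambda$ and let $A\subseteq[0,T]$ be a Borel set. The time marginal of $|g|^p\nu$ is a finite measure on $[0,T]$, so $1_A$ is an $L^p$-limit of polynomials $R_j$ with respect to it. Then $R_j(t)g\in\cL_\Lambda$ converges to $1_A(t)g$ in $L^p(\nu)$.

  Given $q\in\N$, choose a Borel partition $A_1,\dots,A_q$ of $[0,T]$ such that $u_i=\min_{j\le q}u_j$ on $A_i$. We have just seen that $\sum_i1_{A_i}(t)g_i$ lies in the closure of $\cL_\Lambda$. Therefore
  \begin{equation*}
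    \dist_\nu(f,\cL_\Lambda)^p\le\int\min_{j\le q}u_j\dd\tau.
  \end{equation*}
  The right-hand side tends to $\int u\dd\tau$ by dominated convergence, which proves \eqref{eq:fibre}.

  \textit{Step~3}: If $\cP$ is dense in $L^p(\nu_t)$ for almost every $t$, then $\cL_\Lambda$ is dense by \eqref{eq:fibre}. Conversely, let $\cL_\Lambda$ be dense, and let $D$ be a countable, uniformly dense subset of $C_0(\R^{nd})$. Apply \eqref{eq:fibre} to $f(t,x)=F(x)$ for each $F\in D$. Outside a single $\tau$-null set, the closure of $\cP$ in $L^p(\nu_t)$ contains $D$, and is thus all of $L^p(\nu_t)$. This proves (ii).

  \textit{Step~4}: By the two propositions, there are $f_1\in\cP_{N-n+2}\setminus\cL^N$ and $f_2\in\cS_{N-n+3}\setminus\cL_\Lambda^N$. A polynomial that vanishes $\mu$-almost everywhere is zero. Likewise, a spline that vanishes $\overline\mu$-almost everywhere is zero, because it is a polynomial in $(t,x_1,\dots,x_n)$ on each set $[t_{k-1},t_k]\times\R^{nd}$. Finite-dimensional spaces are closed, so $\dist_\mu(f_1,\cL^N)>0$ and $\dist_{\overline\mu}(f_2,\cL_\Lambda^N)>0$. This proves (iii).
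\end{proof}

For the measures $\overline\mu$ the criterion reduces to $n$ conditions, and it already implies approximation uniformly in time. For a non-anticipative functional $f$ we write $f_t:=f(\hX_{[0,t]})$.

\begin{corollary}\label{cor:uniform}
  Let $\mu$ be a probability measure on $\hC$ with finite moments of all orders, and let $\mu_k$ be the law of $(x_1,\dots,x_k)$. The following are equivalent.
  \begin{enumerate}
    \item[(a)] Polynomials are dense in $L^p(\mu_k)$ for every $k=1,\dots,n$.
    \item[(b)] $\cL_\Lambda$ is dense in $L^p(\overline\mu)$.
    \item[(c)] Let $f$ be any non-anticipative functional such that $t\mapsto f_t$ is $\mu$-almost surely continuous and $\E_\mu[\sup_t|f_t|^p]<\infty$. Then, for every $\epsilon>0$, some $\bl$ satisfies
    \begin{equation*}
      \E_\mu\Bigl[\sup_{t\in[0,T]}|f_t-\bl(\hbbX_t)|^p\Bigr]<\epsilon.
    \end{equation*}
  \end{enumerate}
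\end{corollary}

\begin{proof}
  For $\nu=\overline\mu$ and $t\in(t_{k-1},t_k]$, the measure $\nu_t$ is obtained from $\mu_k$ by multiplying $x_k$ by $(t-t_{k-1})/\Delta_k>0$ and appending zeros. So (a) and (b) are equivalent by Theorem~\ref{thm:main}. To see that (c) implies (a), apply (c) to $f_t=(t-t_{k-1})_+F(x_1,\dots,x_k)$ with $F\in L^p(\mu_k)$, and evaluate at $t_k$.

  Assume (a), and let $V$ be the closure of $\cL_\Lambda$ with respect to $\|\sup_t|f_t|\|_{L^p(\mu)}$. By the Weierstra\ss{} theorem, $V$ is stable under multiplication by continuous functions of $t$. In particular it contains $\phi(t)f_0$ for every continuous $\phi$, since $f_0$ is a constant. Put $a_0:=x_1/\Delta_1$ and $a_j:=x_{j+1}/\Delta_{j+1}-x_j/\Delta_j$ for $1\le j<n$. The components of $y_j:=(t-t_j)_+a_j$ belong to $\cS_2\subseteq\cL_\Lambda$.

  Let $s\in(t_{k-1},t_k]$, and let $\phi$ be continuous and zero on $[0,s]$. For spatial words $I_0,\dots,I_{k-1}$ we have
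  \begin{equation*}
    \phi(t)\prod_{j<k}a_j^{I_j}=\frac{\phi(t)}{\prod_{j<k}(t-t_j)^{|I_j|}}\prod_{j<k}y_j^{I_j}\in V,
  \end{equation*}
  since the fraction, extended by zero to $[0,s]$, is continuous. Now $f_s$ is a function in $L^p(\mu_k)$, and $(a_0,\dots,a_{k-1})$ is an invertible linear image of $(x_1,\dots,x_k)$. Hence (a) gives $\phi(t)f_s\in V$.

  Finally, let $\phi_0,\dots,\phi_q$ be the hat functions of the grid $\{iT/q\}_{i=0}^q$, and let $s_i:=(i-1)_+T/q$. Then $\sum_i\phi_i(t)f_{s_i}\in V$. Its uniform distance from $f$ is at most $\sup_{|t-s|\le2T/q}|f_t-f_s|$, which tends to zero in $L^p(\mu)$ by dominated convergence. Thus $f\in V$.
\end{proof}

\begin{remark}\label{rem:compare}
  Theorem~\ref{thm:main} contains \cite[Theorem~3.4]{CP26}. The hypothesis there is that $\exp(p\beta\|\hX\|_\alpha^\gamma)$ is integrable for some $\beta>0$ and $\gamma\ge1$, where $\|\cdot\|_\alpha$ is a H\"older norm of the (stopped) path. It implies that $e^{c|x|}$ is integrable for some $c>0$, under $\nu$ in case (i) and under almost every $\nu_t$ in case (ii). Polynomials are then dense. More generally, by \cite[Theorem~2.3]{deJeu} they are dense in $L^p$ of any finite measure on a Euclidean space with finite moments, provided the even moments $M_{2j}$ of each coordinate satisfy Carleman's condition $\sum_{j\ge1}M_{2j}^{-1/(2j)}=\infty$.

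  No condition on the tails of the individual increments can be both necessary and sufficient. Let $d=1$ and $n=2$, let $\log x_1$ be standard normal, and let $x_2=\arctan x_1$. Polynomials in the bounded variable $x_2$ are dense in $L^p(\mu)$, so $\cL$ is dense. Here $X_T$ has no exponential moment, so neither \cite[Theorem~3.4]{CP26} nor \cite[Theorem~2.4]{CFLLOT} applies. By the classical example of Stieltjes, $\sin(2\pi\log x_1)$ is orthogonal to all powers of $x_1$. Hence $\cL$ is no longer dense if $x_2$ is replaced by an independent copy. For the original law, the same function shows that condition (a) fails for $k=1$. Universality at the terminal time therefore does not imply non-anticipative universality.
\end{remark}

\begin{remark}
  The bounds \eqref{eq:main1} and \eqref{eq:main2} come from inclusions. They hold equally for weighted supremum norms, such as those of \cite[Propositions~3.1 and~3.3]{CP26}, and for any other seminorm. The representing functionals depend on $\pi$, and we make no claim about the size of their coefficients.
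\end{remark}

\section{Approximation rates for discrete-time signatures of Gaussian processes}\label{sec:Gauss}

Let $X$ be a continuous centred Gaussian process in $\R^d$ with $X_0=0$ which generates the underlying $\sigma$-algebra. Its components may be dependent, and no regularity of the covariance is required. We denote by $X^\pi$ its piecewise linear interpolation, by $\hbbX^\pi$ the time-extended signature of $X^\pi$, and by $\mu$ the law of the increments. Put $\cG_k:=\sigma(x_1,\dots,x_k)$.

Let $\mathsf J_j$ be the orthogonal projection onto the $j$-th Wiener chaos of $X$. For $s>0$ and $F\in L^2$, set
\begin{equation*}
  |F|_s^2:=\sum_{j\ge1}j^s\,\E[(\mathsf J_jF)^2].
\end{equation*}
We use two standard facts, see \cite{Janson,Nualart}. The conditional expectation $\E[\mathsf J_jF\mid\cG_k]$ is a polynomial of degree at most $j$ in $x_1,\dots,x_k$. Moreover, $|F|_1^2=\E\|DF\|^2$, where $D$ is the Malliavin derivative.

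\subsection{Upper bounds for path functionals}

\begin{proposition}\label{prop:Gauss}
  Let $N\ge n$ and $s>0$, and let $F_0,\dots,F_n\in L^2$ satisfy $|F_k|_s<\infty$. There is one linear functional $\bl$ of level at most $N$ such that, for all $k=0,\dots,n$,
  \begin{equation*}
    \E\bigl|F_k-\bl(\hbbX^\pi_{t_k})\bigr|^2\le\E\bigl|F_k-\E[F_k\mid\cG_k]\bigr|^2+\frac{|F_k|_s^2}{(N-n+2)^s}.
  \end{equation*}
\end{proposition}

The first term on the right is incurred by every method that uses only $X_{t_1},\dots,X_{t_k}$.

\begin{proof}
  Let $m:=N-n+1$ and $P_k:=\sum_{j\le m}\E[\mathsf J_jF_k\mid\cG_k]$. Proposition~\ref{prop:grid} gives $\bl$ of level at most $N$ with $\bl(\hbbX^\pi_{t_k})=P_k$ for all $k$. The decomposition
  \begin{equation*}
    F_k-P_k=\bigl(F_k-\E[F_k\mid\cG_k]\bigr)+\E\Bigl[\sum_{j>m}\mathsf J_jF_k\Bigm|\cG_k\Bigr]
  \end{equation*}
  is orthogonal, and the second moment of the last term is at most $(m+1)^{-s}|F_k|_s^2$.
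\end{proof}

\begin{example}
  Let $X$ be a fractional Brownian motion with any Hurst index $H\in(0,1)$, and let $\pi$ be uniform. Let $f_k\colon C([0,t_k];\R^d)\to\R$ be $1$-Lipschitz for the supremum norm. We can write $X_{t_j}=A_jZ$ with a standard Gaussian vector $Z$ and matrices $A_j$ of operator norm at most $T^H$. Thus $F_k:=f_k(X^\pi_{[0,t_k]})$ is $\cG_k$-measurable and $T^H$-Lipschitz in $Z$, so $|F_k|_1\le T^H$. By self-similarity and stationarity of increments, $(n/T)^H\|X-X^\pi\|_\infty$ is a maximum of $n$ random variables with one fixed law, which has Gaussian tails by Fernique's theorem. Proposition~\ref{prop:Gauss} therefore gives $\bl$ of level at most $N$ with
  \begin{equation*}
    \max_k\bigl\|f_k(X_{[0,t_k]})-\bl(\hbbX^\pi_{t_k})\bigr\|_{L^2}\le C_{d,H}\,T^Hn^{-H}\sqrt{\log n}+T^H(N-n+2)^{-1/2}.
  \end{equation*}
  At level $N=n+\lceil n^{2H}\rceil$ the second term is at most $T^Hn^{-H}$. For comparison, \cite[Section~4]{CP26} assumes $H>1/4$ and gives no bound on the level.
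\end{example}

\subsection{The exact worst-case error}

We now show that both the rate and the shift by $n$ are sharp. Define
\begin{equation*}
  \cE_s(N):=\sup\bigl\{\dist_\mu(F,\cL^N):F\in L^2(\cG_n),\ |F|_s\le1\bigr\}.
\end{equation*}

\begin{theorem}\label{thm:worst}
  Let $s>0$, and assume that $(x_1,\dots,x_n)$ has a non-singular covariance matrix.
  \begin{enumerate}
    \item[(i)] For all $N\ge n$ we have $(N+1)^{-s/2}\le\cE_s(N)\le(N-n+2)^{-s/2}$.
    \item[(ii)] If $d=1$ and $N\ge3n$, then $\cE_s(N)=(N-n+2)^{-s/2}$.
    \item[(iii)] If $X$ is a $d$-dimensional Brownian motion, $\pi$ is uniform and $N<n$, then $\cE_s(N)=1$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The upper bounds in (i) and (ii) follow from Proposition~\ref{prop:Gauss}. Also $\cE_s(N)\le1$ for all $N$, because $\cL^N$ contains the constants. For the lower bounds, note that $\cE_s(N)\ge j^{-s/2}$ as soon as some non-zero $\cG_n$-measurable element of the $j$-th chaos is orthogonal to $\cL^N$.

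  (i) Every element of the chaos of order $N+1$ is orthogonal to $\cP_N\supseteq\cL^N$.

  (ii) Put $m:=N-n+2$. A word with exactly $j$ ones gives a homogeneous polynomial of degree $j$. Since $T\langle e_I,\hbbX^\pi_T\rangle=\langle e_I\shuffle e_0,\hbbX^\pi_T\rangle$, the words of length exactly $N$ span $\cL^N$, as observed in \cite{DT,BJA}. Those with at least $m$ ones have at most $n-2$ zeros. Hence
  \begin{equation*}
    \dim\cL^N\le\dim\cP_{m-1}+\sum_{j=0}^{n-2}\binom Nj,\qquad\text{whereas}\qquad\dim\cP_m=\dim\cP_{m-1}+\binom{N+1}{n-1}.
  \end{equation*}
  For $N\ge3n$ and $1\le j\le n$ we have $\binom N{j-1}\le\frac12\binom Nj$. The sum is thus smaller than $\binom N{n-1}$, and $\dim\cL^N<\dim\cP_m$. As $\cP_m$ embeds into $L^2(\mu)$, some non-zero $F\in\cP_m$ is orthogonal to $\cL^N$. By Proposition~\ref{prop:grid}, $F$ is then orthogonal to $\cP_{m-1}$, so it belongs to the $m$-th chaos.

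  (iii) Define tensor series $U$ and $V$, both with zero constant term, by
  \begin{equation*}
    1+U:=\E[\exp(\Delta_1,x_1)],\qquad V:=\E[x_1^1\exp(\Delta_1,x_1)].
  \end{equation*}
  The increments are independent and identically distributed, so \eqref{eq:chen} gives
  \begin{align*}
    \E[x_k^1\,\hbbX^\pi_T]&=(1+U)^{\otimes(k-1)}\otimes V\otimes(1+U)^{\otimes(n-k)}\\
    &=\sum_{i,j\ge0}\binom{k-1}i\binom{n-k}j\,U^{\otimes i}\otimes V\otimes U^{\otimes j}.
  \end{align*}
  If $\bl$ has level at most $n-1$, it annihilates the terms with $i+j>n-2$. So $k\mapsto\E[x_k^1\bl(\hbbX^\pi_T)]$ is a polynomial of degree at most $n-2$ on $\{1,\dots,n\}$, and its difference of order $n-1$ vanishes. This says that the non-zero element $\sum_{k=1}^n(-1)^k\binom{n-1}{k-1}x_k^1$ of the first chaos is orthogonal to $\cL^N$.
\end{proof}

\begin{remark}
  For Brownian motion on a uniform grid and $0<\epsilon<1$, parts (i) and (iii) show that the least $N$ with $\cE_s(N)\le\epsilon$ lies between $\max\{n,\epsilon^{-2/s}-1\}$ and $n+\epsilon^{-2/s}-1$. This determines it up to a factor of two, for all $n$, $d$, $s$ and $\epsilon$.
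\end{remark}

\section{Random ordinary and stochastic differential equations}\label{sec:DE}

Let $W$ be a $d$-dimensional Brownian motion and $y_0\in\R^e$. Let $b\colon[0,T]\times\R^e\to\R^e$ and $\sigma\colon[0,T]\times\R^e\to\R^{e\times d}$ be globally Lipschitz in $(t,y)$. In this section linear functionals have coefficients in $\R^e$, and the previous results are applied to each component.

\subsection{Random ODEs}

The following result replaces the time integral in \cite[Theorem~5.1]{CP26} by a supremum.

\begin{corollary}
  Let $Y^\pi$ solve $\mathrm dY^\pi_t=b(t,Y^\pi_t)\dd t+\sigma(t,Y^\pi_t)\dd W^\pi_t$ with $Y^\pi_0=y_0$. For all $1\le p<\infty$ and $\epsilon>0$ there is a linear functional $\bl$ with
  \begin{equation*}
    \E\Bigl[\sup_{t\in[0,T]}|Y_t^\pi-\bl(\hbbW^\pi_t)|^p\Bigr]<\epsilon.
  \end{equation*}
\end{corollary}

\begin{proof}
  The solution is a non-anticipative functional of $W^\pi$ with continuous trajectories. Gronwall's lemma gives $\sup_t|Y^\pi_t|\le C\exp(C\sum_k|x_k|)$, which has all moments. Gaussian measures satisfy condition (a) of Corollary~\ref{cor:uniform} by Remark~\ref{rem:compare}, so (c) applies.
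\end{proof}

\subsection{SDEs}

In \cite[Corollary~5.2]{CP26}, solutions of SDEs with more general coefficients are approximated without a bound on the level. For Lipschitz coefficients we control the level and the mesh together. We evaluate the signature at the last observation time $\lfloor t\rfloor:=\max\{t_k:t_k\le t\}$, which also makes the approximation adapted to the filtration of $W$.

\begin{corollary}
  Let $Y$ solve the It\^o equation $\mathrm dY_t=b(t,Y_t)\dd t+\sigma(t,Y_t)\dd W_t$ with $Y_0=y_0$. There is a constant $C=C(b,\sigma,y_0,T)$ such that, for every partition $\pi$ with $n$ intervals and every $N\ge n$, some linear functional $\bl$ of level at most $N$ satisfies
  \begin{equation*}
    \sup_{t\in[0,T]}\E\bigl|Y_t-\bl(\hbbW^\pi_{\lfloor t\rfloor})\bigr|^2\le C\Bigl(|\pi|+\frac1{N-n+2}\Bigr).
  \end{equation*}
\end{corollary}

\begin{proof}
  The Euler scheme along $\pi$ is $\cG_k$-measurable at time $t_k$ and has mean square error at most $C|\pi|$, see \cite[Theorem~10.2.2]{KP}. Hence $\E|Y_{t_k}-\E[Y_{t_k}\mid\cG_k]|^2\le C|\pi|$. By \cite[Theorem~2.2.1]{Nualart}, each component $Y^i_t$ is Malliavin differentiable with $\sup_{r,t}\E|D_rY^i_t|^2<\infty$, so $\sup_t|Y^i_t|_1<\infty$. Apply Proposition~\ref{prop:Gauss} with $s=1$ and $F_k=Y^i_{t_k}$, and use $\E|Y_t-Y_{\lfloor t\rfloor}|^2\le C|\pi|$.
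\end{proof}

On the uniform grid, level $N=2n$ thus gives an $L^2$-error of order $n^{-1/2}$. With the elementary level $mn$ from the introduction, the same argument would need a level of order $n^2$. The order $n^{-1/2}$ cannot be improved in general, at any level. Indeed, $(W^1,\int_0^\cdot W^1\dd W^2)$ solves an equation of the above type, and Clark and Cameron \cite{CC} showed that every $\cG_n$-measurable approximation of $\int_0^TW^1\dd W^2$ has mean square error at least $T^2/(4n)$.

\end{document}
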